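\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\rate}{\mathsf{r}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1ex}{-1em}{\normalfont\normalsize\itshape}}
\makeatother

\begin{document}

\title{Minimax kernel recovery for point processes\\ with event time uncertainty}
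\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-exciting point process whose event times are known only up to bins of width $h$ can be fitted by a stochastic variational inequality (VI) scheme. Cheng, Gong and Xie proved that its mean squared error after $k$ trajectories is $O(1/k)$. Their constant contains the factor $e^{2B\tau}$, where $\tau$ is the memory length and $B$ bounds the intensity over all histories. For a fixed excitatory kernel this factor is exponential in $1/h$. We show that on a sufficiently fine grid the same scheme obeys a bound that is polynomial in $B$ and $\tau$, and that $B$ need only bound moments of order four. The result holds on networks, a case that was left open. We prove matching lower bounds, which determine the minimax rate for every $k$ as the grid is refined. Under the original assumptions, the $1/k$ bound is optimal only when $k\gtrsim h^{-4}$. Below that sample size a smaller error is possible, and a mirror version of the scheme attains the optimal one. Finally, we show that on coarse grids no estimator admits a polynomial bound.
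\end{abstract}

\section{Introduction}

In many records of event data, such as hourly clinical measurements or burglary reports, an event is located only up to a time bin. Cheng, Gong and Xie \cite{CGX} developed a Hawkes-type model for such data. It is a Bernoulli process on $N$ bins of width $h$, whose intensity depends on the preceding $N'$ bins through a time-varying influence kernel $z^*$. They estimate $z^*$ by a stochastic variational inequality (VI) scheme that reads one trajectory per step. Their main result \cite[Theorem 4.5]{CGX} assumes that the intensity lies in $[b,B]$ for every history. With $\tau=N'h$ and $hB\le1$, it reads
\begin{equation}\label{eq:old}
\E\|z_k-z^*\|^2\le 4e^{2hb}\,e^{2B\tau}\Big(\frac Bb\Big)^2\frac{(N+N')^2}{h^2(k+1)} .
\end{equation}

This bound leaves three questions. The first is whether the factor $e^{2B\tau}$ is needed. Since $B$ must cover the history with an event in every bin, a fixed excitatory kernel has $B\gtrsim1/h$, and \eqref{eq:old} becomes exponential in $1/h$. The second is how small the error of any estimator can be. The third is whether a guarantee holds on networks, which \cite[Section 5.4]{CGX} leaves for future work.

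We answer all three. On a network of $V\ge1$ nodes, and on a grid fine enough that most bins are empty, we prove for the same scheme that
\begin{equation}\label{eq:new}
\E\|z_k-z^*\|^2\le 72\,\Gamma^4\Big(\frac Bb\Big)^2\frac{NN'V^2}{h^2k}.
\end{equation}
Under the assumptions of \cite{CGX} and $hVB\le1/4$, one can take $\Gamma=1+3V(B-b)\sqrt{h\tau}$. Then $\Gamma^4\le11(1+VB\tau)^2$, and $\Gamma\to1$ as $h\to0$. The main step is a lower bound on the covariance of the history vector. The proof of \eqref{eq:old} uses only histories with exactly one event in the memory window, and these are exponentially rare. We use the randomness of every bin, and control how much of it later bins can cancel.

The results are as follows.
\begin{itemize}
\item Recovery: The bound \eqref{eq:new} holds for time-only and network data (Theorem \ref{thm:VI}).
\item Generality: On fine grids $B$ may be a moment bound, which stays bounded as $h\to0$ for every bounded excitatory kernel. For such kernels the guarantee improves from $e^{c/h}/k$ to $O(h^{-4}/k)$ (Remark \ref{rk:limit}).
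\item Optimality: With a mirror version of the scheme (Theorem \ref{thm:mirror}), the upper bounds match minimax lower bounds simultaneously in $k,h,N,N'$ and $V$, up to factors depending on $B/b$, $\Gamma$ and a ratio of radii (Theorem \ref{thm:minimax}).
\item Necessity of a fine grid: Under the assumptions of \cite{CGX} alone, no estimator has a bound polynomial in $N$ and $N'$ (Proposition \ref{prop:coarse}).
\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Absolute values of vectors and matrices, and inequalities between them, are entrywise. For $x\in\R^V$ we put $\bar x=\sum_ux_u$. The standard basis vectors are $e_u$, the minimum of $a$ and $a'$ is $a\wedge a'$, and logarithms are natural.

\subsection{Related works}

\paragraph{Estimation by monotone VI.} The scheme and its $O(1/k)$ recursion are due to Juditsky and Nemirovski \cite{JN}. Juditsky et al.\ \cite{JNXX} applied VI estimation to Bernoulli processes, with bounds in terms of empirical condition numbers. Zhu, Lee and Xie \cite{ZLX} give finite-sample and stochastic approximation bounds for generalized linear models, taking a monotonicity-type modulus as given. The closest work is \cite{CGX}, and we know of no sharper guarantee for its model. In continuous time, Davis and Kresin \cite{DK} treat general estimating equations in fixed dimension, with constants that depend on the memory length, and \cite{LBB,MS} study recovery of the edges of a Hawkes network.

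\paragraph{Gram matrices of point processes.} Eigenvalue bounds are known for autoregressions with one or two lags \cite{HRW,MRW}. For many lags, Pandit et al.\ \cite{PSA} assume a lower bound on the spectral density. The bound of Hansen et al.\ \cite{HRR} for linear Hawkes processes is exponentially small in the number of nodes. Ost and Reynaud-Bouret \cite{OR} improve that dependence for stationary chains with a sparse Kalikow-type decomposition. Our process is non-stationary, and we need the exact order in $h$. One of our two covariance arguments combines martingale increments with a coupling matrix, a device used for upper bounds on fluctuations in \cite{CCKR}. The other perturbs the linear representation behind the covariance formula of Hawkes \cite{Hawkes}.

\paragraph{Mirror descent and minimax rates.} The rate function in Section \ref{sec:lower} is that of the Gaussian sequence model over an $\ell_1$ ball \cite{DJ}. Mirror descent goes back to \cite{NY}, and is used for sparse recovery in, e.g., \cite{JKT}. Our potential is a variant of the hypentropy of Ghai, Hazan and Singer \cite{GHS}. The lower bounds use the standard inequalities of Fano, Le Cam and Pinsker \cite{Tsy}, and the coarse-grid example uses von Neumann's idea of computing with bundles of noisy components \cite{vN}.

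\section{Background}\label{sec:background}

We recall the model and the scheme of \cite{CGX} in network form. The time-only model is the case $V=1$.

\subsection{Bernoulli process on a network}

A \emph{site} is a pair $\alpha=(t,u)$, with time $-N'<t\le N$ and node $1\le u\le V$. A bin holds at most one event, so the observation at time $t$ is $\by_t=(y_{(t,u)})_u\in\{0,e_1,\dots,e_V\}$. Let $\calF_t$ be generated by the observations up to time $t$. Let $W_t$ be the set of sites with times in $[t-N',t-1]$, and call $\xi_t=(y_\beta)_{\beta\in W_t}$ the history vector. Given a known baseline $\mu$ and the true kernel $K^*$, the process is defined by
\[
\Lambda^*_\alpha=\mu(u)+\sum_{\beta\in W_t}y_\beta K^*_{\beta\alpha},\qquad
\E[\by_t\mid\calF_{t-1}]=\Phi(h\Lambda^*_t),
\]
where $\Lambda^*_t=(\Lambda^*_{(t,u)})_u$ and
\[
\Phi(x)=g(\bar x)\,x,\qquad g(s)=\frac{1-e^{-s}}{s}.
\]

The parameter $z^*$ consists of the entries $K^*_{\beta\alpha}$ whose target $\alpha$ has time $t\ge1$. It has $NV$ \emph{blocks} $z^*_\alpha\in\R^n$, and total dimension $d$, where
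\[
n=N'V,\qquad d=NN'V^2 .
\]
A candidate $z\in\R^d$ has intensity $\Lambda_\alpha[z]=\mu(u)+\langle\xi_t,z_\alpha\rangle$. Throughout, $\Theta_K\subset\R^d$ is compact and convex and contains $z^*$. An \emph{admissible intensity} is any $\Lambda^*_\alpha$, or any $\Lambda_\alpha[z]$ with $z\in\Theta_K$ and $t\ge1$.

\subsection{VI stochastic scheme}

One trajectory defines the field $\hat G(z)\in\R^d$ with blocks
\[
\hat G(z)_\alpha=\big(\Phi(h\Lambda_t[z])_u-y_\alpha\big)\,\xi_t,\qquad\alpha=(t,u).
\]
Its mean $G(z)=\E\hat G(z)$ vanishes at $z^*$, by conditioning on $\calF_{t-1}$. Let $\hat G^{(1)},\hat G^{(2)},\dots$ come from i.i.d.\ trajectories. Starting at a fixed $z_0\in\Theta_K$, the scheme is
\begin{equation}\label{eq:scheme}
z_k=\operatorname{Proj}_{\Theta_K}\big[z_{k-1}-\gamma_k\hat G^{(k)}(z_{k-1})\big].
\end{equation}
The bound \eqref{eq:old} is proved for $V=1$ under the following assumption.

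\begin{assumption}[Physical intensity]\label{as:bounded}
There are $0<b\le B$ such that every admissible intensity lies in $[b,B]$ for every history.
\end{assumption}

This is \cite[Assumption 4]{CGX}, in the network form suggested in \cite[Section 5.3]{CGX}. It is stated there almost surely, which is equivalent because every history then has positive probability.

\section{Estimation of influence kernel}\label{sec:upper}

We first weaken Assumption \ref{as:bounded} and specify the resolution of the grid. We then prove strong monotonicity of $G$ and deduce the recovery guarantees. The proofs are in Appendix \ref{app:upper}.

\subsection{Intensity moments and grid resolution}

For a set $I$ of sites, let $y_I=\prod_{\beta\in I}y_\beta$.

\begin{assumption}[Physical intensity in moments]\label{as:moment}
There are $0<b\le B$ such that $\|z\|_\infty\le B$ on $\Theta_K$, and every admissible intensity $\Lambda$ is at least $b$ for every history and satisfies
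\[
\E[y_I\Lambda^q]\le(hB)^{|I|}B^q\qquad\text{for all sets $I$ and integers $q\ge0$ with }|I|+q\le4 .
\]
\end{assumption}

\begin{lemma}\label{lem:moment}
(i) Assumption \ref{as:bounded} implies Assumption \ref{as:moment}, with the same $b$ and $B$.

(ii) Suppose that all admissible intensities are at least $b>0$, that $\mu(u)\le\mu_{\max}$, and that the entries of $K^*$ and of all $z\in\Theta_K$ are at most $L$ in absolute value. Then Assumption \ref{as:moment} holds with $B=(\mu_{\max}+3L)e^{LVh(N+N')}$.

(iii) If these kernels also satisfy $h\sum_\beta|K_{\beta\alpha}|\le a<1$ for all $\alpha$, then it holds with $B=(\mu_{\max}+3L)/(1-a)$.
\end{lemma}

Part (iii) is the subcritical case, where $B$ depends on neither the grid, the horizon, the memory nor the network. For $t\ge1$, let $A_t=(hK^*_{\beta\alpha})_{\beta,\alpha\in W_t}$. Its entry $(\beta,\alpha)$ is zero unless $\beta$ is strictly earlier than $\alpha$.

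\begin{assumption}[Resolution]\label{as:res}
One of the following holds.
\begin{itemize}
\item[(R1)] Assumption \ref{as:bounded} holds and $hVB\le1/4$. In this case put $\Gamma=1+3V(B-b)\sqrt{h\tau}$.
\item[(R2)] Assumption \ref{as:moment} holds, and for some $\Gamma\ge1+\max_t\|A_t\|$,
\[
(hVB)^2(1+VB\tau)\le\frac{b}{16B\Gamma^2}.
\]
\end{itemize}
\end{assumption}

The number $hVB$ bounds the probability that a bin is occupied. Both conditions imply $hVB\le1/4$ and Assumption \ref{as:moment}. Condition (R1) puts no restriction on the memory length, and (R2) allows intensities that are unbounded as $h\to0$.

\subsection{Monotone VI for parameter recovery}

\paragraph{Strong monotonicity.} The next lemma replaces \cite[Lemma 4.3]{CGX}, whose lower bound is of order $hb\,e^{-B\tau}$.

\begin{lemma}[Covariance of the history]\label{lem:gram}
Under Assumption \ref{as:res}, for all $1\le t\le N$ and $v\in\R^n$,
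\[
\Var\langle v,\xi_t\rangle\ge\frac{4hb}{9\Gamma^2}\|v\|^2 .
\]
\end{lemma}

Since $\Var y_\beta\le hB$, this is sharp up to a factor of order $\Gamma^2B/b$.

On a network there is a second difficulty: the link $\Phi$ is not monotone. Indeed, its Jacobian at $e_1$ is $g(1)I+g'(1)e_1\mathbf 1^T$. The associated quadratic form at $e_1+\mathbf 1/\sqrt V$ is at most $4-|g'(1)|\sqrt V$, which is negative for large $V$. The mean field is nevertheless strongly monotone.

\begin{lemma}[Strong monotonicity of $G$]\label{lem:mono}
Under Assumption \ref{as:res}, for all $z,\tilde z\in\Theta_K$,
\[
\langle G(z)-G(\tilde z),z-\tilde z\rangle\ge\kappa\|z-\tilde z\|^2,\qquad\kappa:=\frac{h^2b}{6\Gamma^2}.
\]
\end{lemma}

\paragraph{Kernel recovery guarantee.} Define the noise level after $k$ trajectories by
\begin{equation}\label{eq:sigma}
\sigma_k^2:=\frac{2(hB)^2}{\kappa^2k}=72\,\Gamma^4\Big(\frac Bb\Big)^2\frac1{h^2k}.
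\end{equation}

\begin{theorem}[Kernel recovery by VI]\label{thm:VI}
Under Assumption \ref{as:res}, for any $V\ge1$, the scheme \eqref{eq:scheme} with $\gamma_k=1/(\kappa(k+1))$ satisfies
\[
\E\|z_k-z^*\|^2\le NN'V^2\,\sigma_k^2,\qquad k=1,2,\dots
\]
\end{theorem}

\begin{remark}[Scaling in the continuity limit]\label{rk:limit}
Let $V=1$ and $h\to0$, with $T=Nh$ and $\tau$ fixed. If $B$ is fixed too, as in \cite[Remark 4.1]{CGX}, then Assumption \ref{as:bounded} gives $h\sum_\beta|K^*_{\beta\alpha}|\le hB\to0$. The total influence of the past therefore vanishes in the limit.

Suppose instead that $K^*$ consists of the bin averages of a fixed continuous function $f\ge0$ on $\{0\le t-t'\le\tau\}$, and that $a=\max_{0\le t\le T}\int_{t-\tau}^tf(t',t)\,dt'>0$. The history with an event in every bin forces $hB\ge a-o(1)$ in Assumption \ref{as:bounded}. The bound of \cite{CGX} then contains the factor $\exp((2a-o(1))\tau/h)$. In contrast, Lemma \ref{lem:moment} with $b=\mu$ and $L=\max f$ gives a constant $B$ that does not depend on $h$, and $\|A_t\|\le L\tau$. Thus (R2) holds for small $h$, and Theorem \ref{thm:VI} gives $O(h^{-4}/k)$.
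\end{remark}

\begin{remark}[Arbitrary grids]
The proof works with any modulus of strong monotonicity. For $V=1$ and any $h$, Assumption \ref{as:bounded} gives the modulus $\kappa_0=bh^2e^{-hb-B\tau}$ \cite[Lemma 4.4]{CGX}. With it, the proof yields $2NN'(hB\wedge1)^2/(\kappa_0^2(k+1))$. This is \cite[Theorem 4.5]{CGX} with $4(N+N')^2$ replaced by $2NN'$.
\end{remark}

\subsection{Mirror scheme for smaller samples}

Let $\BB(R)=\{z:\|z_\alpha\|_1\le R\text{ for all }\alpha\}$. Assumption \ref{as:bounded} already forces $\Theta_K\subset\BB(V(B-b))$; see \eqref{eq:l1} below. This constraint can be exploited by changing the projection.

Fix the number $k$ of trajectories, and suppose that $\Theta_K\subset\BB(R)$ and $n\sigma_k\ge R$. Put
\[
\ell=\log(en\sigma_k/R)\ge1,\qquad\nu=\sigma_k/\sqrt\ell,\qquad k_0=1+1/(\kappa\nu).
\]
Define $\omega:\R\to\R$ by $\omega(0)=\omega'(0)=0$ and
\[
\omega''(x)=\max\big\{1,\ (|x|/\nu+e^{-\ell})^{-1}\big\}.
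\]
Let $D(z',z)=\sum_{j=1}^d[\omega(z'_j)-\omega(z_j)-\omega'(z_j)(z'_j-z_j)]$, the sum being over coordinates. For $m=1,\dots,k$, set
\begin{equation}\label{eq:mirror}
z_m=\arg\min_{z\in\Theta_K}\big\{\gamma_m\langle\hat G^{(m)}(z_{m-1}),z\rangle+D(z,z_{m-1})\big\},\qquad\gamma_m=\frac1{\kappa(m+k_0)}.
\end{equation}
This scheme also reads each trajectory once. With $\omega''\equiv1$ and $k_0=1$ it would be \eqref{eq:scheme}.

\begin{theorem}[Kernel recovery by mirror VI]\label{thm:mirror}
Under Assumption \ref{as:res}, if $\Theta_K\subset\BB(R)$ and $n\sigma_k\ge R$, then the last iterate of \eqref{eq:mirror} satisfies
\[
\E\|z_k-z^*\|^2\le13\,NV\,R\,\sigma_k\sqrt{\log(en\sigma_k/R)} .
\]
\end{theorem}

\section{Limits of kernel recovery}\label{sec:lower}

We now consider all estimators $\hat z$ based on $k$ trajectories. The entries of $K^*$ with target time $t\le0$ are held fixed. Define
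\[
\calM_k(\Theta_K)=\inf_{\hat z}\sup_{z^*\in\Theta_K}\E\|\hat z-z^*\|^2,\qquad\underline\sigma_k^2=\frac{b}{4Bh^2k}.
\]
The proofs are in Appendix \ref{app:lower}.

\subsection{Minimax rates}

The basic lower bound holds around an arbitrary kernel $z^\circ$.

\begin{lemma}\label{lem:fano}
Suppose that, whichever $z^*\in\Theta_K$ is true, $\Lambda^*_\alpha\ge b$ for every history and $\E\Lambda^*_\alpha\le B$ at every site. Let $1\le s\le n$ be an integer and let $0<\delta^2\le\underline\sigma_k^2\log(2\lfloor n/s\rfloor)$. Suppose that $\Theta_K$ contains $z^\circ$, and also every $z^\circ+v$ in which each block of $v$ has $s$ entries equal to $\pm\delta$ and all others zero. Then $\calM_k(\Theta_K)\ge NVs\delta^2/16$.
\end{lemma}

Define
\[
\rate(\sigma,R)=\begin{cases}n\sigma^2,&n\sigma\le R,\\[2pt]
R^2\wedge R\sigma\sqrt{\log(en\sigma/R)},&n\sigma>R.\end{cases}
\]

\begin{theorem}[Minimax rates]\label{thm:minimax}
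(i) If (R1) holds and $\BB(R_0)\subset\Theta_K\subset\BB(R)$ with $R_0>0$, then for all $k\ge1$,
\[
\tfrac1{96}\,NV\,\rate(\underline\sigma_k,R_0)\le\calM_k(\Theta_K)\le13\,NV\,\rate(\sigma_k,R).
\]

(ii) Let $\Theta_K=[0,L]^d$, let the fixed entries of $K^*$ lie in $[0,L]$, and let $a=VL\tau<1$. Put $b=\min_u\mu(u)>0$, $B=(\max_u\mu(u)+3L)/(1-a)$ and $\Gamma=2$. If $h$ is small enough for the displayed inequality in (R2), then for all $k\ge1$,
\[
\tfrac1{64}\,NN'V^2\,(\underline\sigma_k^2\wedge L^2)\le\calM_k(\Theta_K)\le NN'V^2\,(\sigma_k^2\wedge L^2).
\]
\end{theorem}

The function $\rate$ is nondecreasing in each argument and homogeneous of degree two, and $\sigma_k^2/\underline\sigma_k^2=288\,\Gamma^4(B/b)^3$. So the ratio of the two sides is bounded in terms of $B/b$, $\Gamma$ and $R/R_0$ in (i), and in terms of $B/b$ alone in (ii).

\begin{remark}[The three regimes]
Let $V=1$ and $b<\mu<B$, and let $\Theta_K$ be the largest set allowed by Assumption \ref{as:bounded}. Part (i) applies with $R=B-b$ and $R_0=(B-\mu)\wedge(\mu-b)$. As $h\to0$ with $b,\mu,B,T,\tau$ fixed, we obtain, uniformly in $k$,
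\[
\calM_k(\Theta_K)\asymp\begin{cases}
h^{-1},&k\le h^{-2}\log(1/h),\\[2pt]
h^{-2}\sqrt{\log(e/(h^4k))/k},&h^{-2}\log(1/h)\le k\le h^{-4},\\[2pt]
h^{-4}/k,&k\ge h^{-4}.\end{cases}
\]
The squared diameter of $\Theta_K$ has order $h^{-1}$. The bound \eqref{eq:old} falls below this order only when $k\gg h^{-3}$. The mirror scheme does so as soon as $k\gg h^{-2}\log(1/h)$, and no estimator does so earlier.
\end{remark}

\subsection{Coarse grids}

Assumption \ref{as:bounded} alone does not allow a polynomial bound.

\begin{proposition}\label{prop:coarse}
Let $V=1$, $hb=e^{-10}$, $h\mu=40+e^{-10}$ and $hB=42$. Let $\Theta_K$ be the largest set allowed by Assumption \ref{as:bounded}, and let the fixed entries of $K^*$ be zero. There is an absolute constant $c>0$ such that, for all sufficiently large $N'$ and all $N>N'$,
\[
\calM_k(\Theta_K)\ge\frac1{72h^2N'}\qquad\text{whenever }k\le\exp\big(c(N')^{1/5}\big).
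\]
\end{proposition}

Taking $N=N'+1$ rules out every bound of the form $\mathrm{poly}(N,N')/(h^2k)$ at these fixed values of $hb$, $h\mu$ and $hB$.

\section{Discussion}

Several questions remain. We do not claim that the powers of $B/b$ and $\Gamma$ in \eqref{eq:new} are optimal. In particular, under (R1) the upper and lower bounds differ by a polynomial factor when $hV^2(B-b)^2\tau$ is large. The value of $hB$ at which polynomial bounds stop holding is located only between $1/4$ and $42$. The mirror scheme needs $k$ in advance. Finally, like \cite{CGX}, we require the intensity to be at least $b$ for every history. This limits the total inhibition, and stronger inhibition would call for a rectified link.

\appendix
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:upper}}\label{app:upper}

We use three facts about the link. Since $g(s)=\int_0^1e^{-\theta s}\,d\theta$, for $s\ge0$ we have
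\begin{equation}\label{eq:g}
1-s/2\le e^{-s/2}\le g(s)\le1,\qquad|g'(s)|\le1/2 .
\end{equation}
For nonnegative $x,x'\in\R^V$,
\begin{equation}\label{eq:Phi}
\Phi(x)-\Phi(x')=g(\bar x')(x-x')+\big(g(\bar x)-g(\bar x')\big)x .
\end{equation}
Finally, let $\by\in\{0,e_1,\dots,e_V\}$ have mean $p=\Phi(x)$, where all $x_u\ge hb$. Then $1-\bar p=e^{-\bar x}$, and the Cauchy--Schwarz inequality and \eqref{eq:g} give
\begin{equation}\label{eq:onebin}
\Var\langle w,\by\rangle\ge(1-\bar p)\sum_up_uw_u^2\ge hb\,e^{-3\bar x/2}\|w\|^2 .
\end{equation}

We also record a consequence of Assumption \ref{as:bounded}. Choose the content of each bin so as to maximize, and then to minimize, the intensity at $\alpha$. Subtracting the two values shows that $K^*$ and all kernels in $\Theta_K$ satisfy
\begin{equation}\label{eq:l1}
\sum_i\max_{u'}|K_{(i,u'),\alpha}|\le B-b .
\end{equation}

\subsection{Moments and monotonicity}

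\begin{proof}[Proof of Lemma \ref{lem:moment}]
If two sites of $I$ share a time, then $y_I=0$. Otherwise let $\alpha$ be the latest site of $I$, and let $J=I\setminus\{\alpha\}$. Since $\Phi(x)\le x$,
\begin{equation}\label{eq:peel}
\E y_I\le h\,\E[y_J\Lambda^*_\alpha].
\end{equation}
Part (i) follows by iterating \eqref{eq:peel}, together with \eqref{eq:l1}.

Let $c=\mu_{\max}+3L$. For a site $\alpha$ at time $t$, put $B_\alpha=c(1+hLV)^{t+N'-1}$ in case (ii), and $B_\alpha=c/(1-a)$ in case (iii). In both cases $B_\alpha\le B$, and every kernel under consideration satisfies
\begin{equation}\label{eq:super}
c+h\sum_\beta|K_{\beta\alpha}|B_\beta\le B_\alpha .
\end{equation}
Write $\pi(I)=\prod_{\beta\in I}hB_\beta$. If $|J|\le3$, then an admissible intensity with kernel $K$ satisfies
\begin{equation}\label{eq:expand}
y_J\Lambda_\alpha\le c\,y_J+\sum_{\beta\notin J}|K_{\beta\alpha}|\,y_{J\cup\{\beta\}} .
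\end{equation}
We show $\E y_I\le\pi(I)$ for $|I|\le4$ by induction on the latest time in $I$. Insert \eqref{eq:expand} in \eqref{eq:peel}. All sets that appear on the right consist of sites strictly earlier than $\alpha$, so the induction hypothesis and \eqref{eq:super} give $\E y_I\le h\pi(J)B_\alpha=\pi(I)$.

Next we show $\E[y_J\Lambda_\alpha^q]\le\pi(J)B_\alpha^q$ for $|J|+q\le4$, by induction on $q$. The case $q=0$ has just been proved. For $q\ge1$, multiply \eqref{eq:expand} by $\Lambda_\alpha^{q-1}\ge0$, take expectations, and use the case $q-1$ and \eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Fix $t$, and write $W=W_t$, $A=A_t$, $\xi=\xi_t$ and $F=\langle v,\xi\rangle$. Vectors and matrices are indexed by $W$.

\emph{Case (R1).} For $\alpha=(i,u)\in W$, define the $\calF_{i-1}$-measurable variable
\[
\Delta_\alpha=\E[F\mid\calF_{i-1},\by_i=e_u]-\E[F\mid\calF_{i-1},\by_i=0].
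\]
The martingale increments of $F$ within the window are
\[
\E[F\mid\calF_i]-\E[F\mid\calF_{i-1}]=\sum_u\Delta_{(i,u)}\big(y_{(i,u)}-\E[y_{(i,u)}\mid\calF_{i-1}]\big).
\]
They are orthogonal. By \eqref{eq:onebin}, $hVB\le1/4$ and $e^{-3/8}\ge2/3$,
\begin{equation}\label{eq:varDelta}
\Var F\ge\tfrac23hb\,\E\|\Delta\|^2 .
\end{equation}
It remains to show that $\|v\|\le\Gamma\|\Delta\|$ for every history.

Define the nonnegative nilpotent matrix $Q$ by
\[
Q_{\beta,(j,u)}=|A_{\beta,(j,u)}|+\frac{hB}2\sum_{u'}|A_{\beta,(j,u')}| .
\]
Consider two histories $y,y'$ that agree before the window. By \eqref{eq:g} and \eqref{eq:Phi}, their conditional probabilities of an event at a site $\beta'\in W$ differ by at most $\sum_\beta|y_\beta-y'_\beta|Q_{\beta\beta'}$. Put $\theta=\frac98hV(B-b)\le\frac9{32}$. By \eqref{eq:l1}, the entries of $Q$ are at most $\theta/V$ and its column sums are at most $\theta$.

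Fix $\alpha=(i,u)$ and a history up to time $i-1$. Continue it in two ways, with $\by_i=e_u$ and with $\by'_i=0$. At each later time, couple the two conditional laws maximally. If these laws have means $p$ and $p'$, both copies equal $e_{u'}$ with probability $p_{u'}\wedge p'_{u'}$. Their $u'$-th coordinates therefore differ with probability exactly $|p_{u'}-p'_{u'}|$. Hence the row vector $\rho_\beta=\Pr[y_\beta\ne y'_\beta]$ satisfies $\rho\le e_\alpha^T+\rho Q$. Iterating gives $\rho\le e_\alpha^T(I+U)$, where $U=\sum_{j\ge1}Q^j$.

Since $\Delta_\alpha=v_\alpha+\sum_{\beta\ne\alpha}v_\beta\E[y_\beta-y'_\beta]$, we get $|v_\alpha|\le|\Delta_\alpha|+(U|v|)_\alpha$. This holds for every $\alpha$ and every history. As $U$ is nonnegative and nilpotent, and $I-U=(I-2Q)(I-Q)^{-1}$, it follows that
\[
|v|\le(I-U)^{-1}|\Delta|=(I+X)|\Delta|,\qquad X=Q(I-2Q)^{-1}=\sum_{j\ge1}2^{j-1}Q^j .
\]
The column sums of $Q^j$ are at most $\theta^j$. Writing $Q^j=QQ^{j-1}$ shows that its entries are at most $\theta^j/V$. So $X$ has column sums at most $\theta/(1-2\theta)$, and entries at most $1/V$ times this number. It has $N'V$ columns, and its Frobenius norm gives
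\[
\|X\|\le\frac{\theta\sqrt{N'}}{1-2\theta}\le\frac{18}7hV(B-b)\sqrt{N'}\le\Gamma-1 .
\]
Thus $\|v\|\le\Gamma\|\Delta\|$, and \eqref{eq:varDelta} proves the claim.

\emph{Case (R2).} For each time $i$ of the window, put
\[
x_i=h\Lambda^*_i,\qquad\epsilon_i=\by_i-\Phi(x_i),\qquad r_i=x_i-\Phi(x_i),
\]
and stack these into vectors $x,\epsilon,r\in\R^n$. Then $\xi=x+\epsilon-r$ and $x=x^0+A^T\xi$, where $x^0$ is $\calF_{t-N'-1}$-measurable. Since $A$ is nilpotent, we may put $w=(I-A)^{-1}v$. Then $\|v\|\le\Gamma\|w\|$, and
\begin{equation}\label{eq:linear}
F-\E F=\big(\langle w,x^0\rangle-\E F\big)+\langle w,\epsilon\rangle-\langle w,r\rangle .
\end{equation}
The $\epsilon_i$ are martingale differences, so the first two terms on the right are orthogonal in $L^2$. By \eqref{eq:onebin}, Jensen's inequality and $\E\bar x_i\le hVB\le1/4$,
\[
\E\langle w,\epsilon\rangle^2\ge hb\sum_i\|w_i\|^2\,\E e^{-3\bar x_i/2}\ge\tfrac23hb\|w\|^2 .
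\]
By \eqref{eq:g} and the Cauchy--Schwarz inequality, $\|r_i\|^2\le\frac14\bar x_i^2\|x_i\|^2\le\frac14V^2\sum_ux_{(i,u)}^4$. Assumption \ref{as:moment} and (R2) then give
\[
\E\|r\|^2\le\tfrac14N'V^3(hB)^4=\tfrac14(hVB)^2(VB\tau)\,hB\le hb/64 .
\]
The triangle inequality in $L^2$, applied to \eqref{eq:linear}, yields
\[
\sqrt{\Var F}\ge\big(\sqrt{2/3}-\tfrac18\big)\sqrt{hb}\,\|w\|\ge\tfrac23\sqrt{hb}\,\|v\|/\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mono}]
Let $v=z-\tilde z$, $x_t=h\Lambda_t[z]$, $x'_t=h\Lambda_t[\tilde z]$ and $\chi_t=\frac12\sqrt V(\|x_t\|+\|x'_t\|)$. By \eqref{eq:g},
\[
g(\bar x'_t)\ge1-\tfrac12\sqrt V\|x'_t\|,\qquad|g(\bar x_t)-g(\bar x'_t)|\le\tfrac12\sqrt V\|x_t-x'_t\| .
\]
So \eqref{eq:Phi} gives $\langle\Phi(x_t)-\Phi(x'_t),x_t-x'_t\rangle\ge(1-\chi_t)\|x_t-x'_t\|^2$. The $u$-th entry of $x_t-x'_t$ is $h\langle\xi_t,v_{(t,u)}\rangle$. Therefore
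\begin{equation}\label{eq:mono}
\langle G(z)-G(\tilde z),v\rangle\ge h\sum_{\alpha=(t,u)}\E\big[(1-\chi_t)\langle\xi_t,v_\alpha\rangle^2\big].
\end{equation}
Under (R1) we have $\chi_t\le hVB\le1/4$, and Lemma \ref{lem:gram} gives the modulus $h^2b/(3\Gamma^2)\ge\kappa$.

Under (R2), use $1-\chi_t\ge\frac12(1-\chi_t^2)$ and $\chi_t^2\le\frac V2(\|x_t\|^2+\|x'_t\|^2)$. Assumption \ref{as:moment} gives $\E[\chi_t^2y_I]\le(hVB)^2(hB)^{|I|}$ for $|I|\le2$. Expanding the square, and using $\|v_\alpha\|_1^2\le n\|v_\alpha\|^2$ and $nhB=VB\tau$, we get
\begin{align*}
\E\big[\chi_t^2\langle\xi_t,v_\alpha\rangle^2\big]&\le(hVB)^2\big(hB\|v_\alpha\|^2+(hB)^2\|v_\alpha\|_1^2\big)\\
&\le(hVB)^2(1+VB\tau)\,hB\|v_\alpha\|^2\le\frac{hb}{16\Gamma^2}\|v_\alpha\|^2 .
\end{align*}
By Lemma \ref{lem:gram}, the right side of \eqref{eq:mono} is at least $\frac12(\frac49-\frac1{16})h^2b\,\Gamma^{-2}\|v\|^2\ge\kappa\|v\|^2$.
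\end{proof}

\subsection{Recovery guarantees}

Both theorems use a bound on single coordinates of the field.

\begin{lemma}\label{lem:field}
Under Assumption \ref{as:moment}, for every $z\in\Theta_K$, each coordinate of $\hat G(z)$ has absolute value at most $1$ and second moment at most $2(hB)^2$.
\end{lemma}

\begin{proof}
A coordinate has the form $(p-y_\alpha)y_\beta$, where $\beta\ne\alpha$ and $0\le p\le1\wedge h\Lambda_\alpha[z]$. Its square is at most $1$, and also at most $h\Lambda_\alpha[z]y_\beta+y_\alpha y_\beta$. Each of these two terms has mean at most $(hB)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:VI}]
We use the recursion of \cite{JN,CGX}. Let $\calE_k=\E\|z_k-z^*\|^2$. The projection does not increase the distance to $z^*$, the $k$-th trajectory is independent of $z_{k-1}$, and $G(z^*)=0$. Lemmas \ref{lem:mono} and \ref{lem:field} therefore give
\[
\calE_k\le(1-2\kappa\gamma_k)\calE_{k-1}+2d(hB\wedge1)^2\gamma_k^2 .
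\]
Multiplying by $k(k+1)$, we get $k(k+1)\calE_k\le(k-1)k\calE_{k-1}+2d(hB\wedge1)^2/\kappa^2$. Summing gives $\calE_k\le2d(hB\wedge1)^2/(\kappa^2(k+1))\le d\sigma_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mirror}]
Write $\sigma=\sigma_k$ and $\calR=NVR$, so that $\|z\|_1\le\calR$ on $\Theta_K$. We have $\omega''\ge1$ and
\[
\int_\R(\omega''-1)\le2\int_0^{\nu(1-e^{-\ell})}\frac{dx}{x/\nu+e^{-\ell}}=2\nu\ell .
\]
Taylor's formula and $\|z-z^*\|_1\le2\calR$ give, for $z\in\Theta_K$,
\begin{equation}\label{eq:breg}
\tfrac12\|z-z^*\|^2\le D(z^*,z)\le\tfrac12\|z-z^*\|^2+4\nu\ell\calR .
\end{equation}

We claim that for $x,x'\in\R$ and $|\zeta|\le\nu$,
\begin{equation}\label{eq:stab}
\zeta(x-x')-\big[\omega(x')-\omega(x)-\omega'(x)(x'-x)\big]\le\frac e2\,\zeta^2\Big(\frac{|x|}\nu+e^{-\ell}\Big).
\end{equation}
Let $\psi$ be the convex conjugate of $\omega$, and let $\vartheta=\omega'(x)$, so that $\psi'(\vartheta)=x$. The supremum over $x'$ of the left side is $\psi(\vartheta-\zeta)-\psi(\vartheta)+\zeta\psi'(\vartheta)$. This equals $\frac12\zeta^2\psi''(\tilde\vartheta)$ for some $\tilde\vartheta$ with $|\tilde\vartheta-\vartheta|\le\nu$. Put $f=|\psi'|/\nu+e^{-\ell}$. Then $\psi''=1/\omega''(\psi')=1\wedge f$, so $f$ is Lipschitz and $|f'|\le f/\nu$ almost everywhere. Hence $\psi''(\tilde\vartheta)\le f(\tilde\vartheta)\le ef(\vartheta)$, which proves \eqref{eq:stab}.

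Write $\hat G=\hat G^{(m)}(z_{m-1})$. The optimality condition for \eqref{eq:mirror} and the three-point identity for $D$ give
\[
D(z^*,z_m)\le D(z^*,z_{m-1})-\gamma_m\langle\hat G,z_{m-1}-z^*\rangle+\big[\gamma_m\langle\hat G,z_{m-1}-z_m\rangle-D(z_m,z_{m-1})\big].
\]
Since $\gamma_m\le\nu$ and $\|\hat G\|_\infty\le1$, we can apply \eqref{eq:stab} to each coordinate of the bracket. By Lemma \ref{lem:field}, its conditional mean given $z_{m-1}$ is at most
\[
\frac e2\gamma_m^2\cdot2(hB)^2\Big(\frac\calR\nu+de^{-\ell}\Big)=\frac{kS}{(m+k_0)^2},\qquad S:=\frac e2\sigma^2\Big(\frac\calR\nu+de^{-\ell}\Big).
\]
Let $\calE_m=\E D(z^*,z_m)-4\nu\ell\calR$. By Lemma \ref{lem:mono} and \eqref{eq:breg}, $\E\langle\hat G,z_{m-1}-z^*\rangle\ge2\kappa\calE_{m-1}$. Thus
\[
\calE_m\le\Big(1-\frac2{m+k_0}\Big)\calE_{m-1}+\frac{kS}{(m+k_0)^2}.
\]
Multiply by $(m+k_0)(m+k_0-1)$ and sum over $m\le k$ to get
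\[
(k+k_0)(k+k_0-1)\calE_k\le k_0(k_0-1)\calE_0+k^2S .
\]
By \eqref{eq:breg}, $\calE_0\le\frac12\|z_0-z^*\|_\infty\|z_0-z^*\|_1\le2B\calR$. Hence $\calE_k\le2B\calR(k_0-1)/k+S$.

By \eqref{eq:sigma} and $\kappa\le h^2B/6$,
\[
\frac{k_0-1}k=\frac1{\kappa\nu k}=\frac{\kappa\sigma\sqrt\ell}{2(hB)^2}\le\frac{\sigma\sqrt\ell}{12B}.
\]
Also $de^{-\ell}=\calR/(e\sigma)$, so $S=\frac12\calR\sigma(e\sqrt\ell+1)$. Using \eqref{eq:breg} and $\ell\ge1$, we conclude that
\[
\E\|z_k-z^*\|^2\le2(\calE_k+4\nu\ell\calR)\le\big(\tfrac13+e+1+8\big)\calR\sigma\sqrt\ell\le13\,\calR\sigma\sqrt\ell .\qedhere
\]
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

Let $\PP_z$ be the law of one trajectory when the true kernel is $z$, and let $\E_z$ be its expectation. A bin with mean $\Phi(x)$ can be generated by drawing independent Poisson$(x_u)$ numbers of points with labels $u$, and reporting the label of a uniformly chosen point if there is one. The Kullback--Leibler divergence of Poisson$(x_u)$ from Poisson$(x'_u)$ is at most $(x_u-x'_u)^2/x'_u$. Data processing and the chain rule give
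\begin{equation}\label{eq:KL}
\KL(\PP_z\|\PP_{z^\circ})\le h\sum_{\alpha=(t,u),\,t\ge1}\E_z\frac{\langle\xi_t,z_\alpha-z^\circ_\alpha\rangle^2}{\Lambda_\alpha[z^\circ]} .
\end{equation}

\subsection{Minimax rates}

\begin{proof}[Proof of Lemma \ref{lem:fano}]
Let $q=\lfloor n/s\rfloor$. Choose $s$ disjoint groups of $q$ coordinates in each block, giving $J=NVs$ groups in all. Draw $v$ by placing one entry $\pm\delta$ in each group, with uniform position and sign, independently across groups. Let $Z_j$ be the choice in group $j$, which takes $2q$ values. Let $Y$ consist of $k$ trajectories with kernel $z^\circ+v$.

The law of $\xi_t$ depends only on blocks with times before $t$, and these are independent of $v_\alpha$ for $\alpha=(t,u)$. Averaging over the signs in $v_\alpha$ therefore removes the cross terms of $\langle\xi_t,v_\alpha\rangle^2$. Since $\E_zy_\beta\le hB$ for $z\in\Theta_K$, the mean of this square over $v$ and the trajectory is at most $hBs\delta^2$. By \eqref{eq:KL}, the mutual information satisfies
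\[
I(v;Y)\le k\,\E_v\KL(\PP_{z^\circ+v}\|\PP_{z^\circ})\le\frac{kh^2B}bJ\delta^2\le\frac J4\log(2q).
\]
The conditional entropies thus satisfy $\sum_jH(Z_j\mid Y)\ge H(v\mid Y)\ge\frac34J\log(2q)$.

Given $\hat z$, decode each $Z_j$ by the candidate nearest to the restriction of $\hat z-z^\circ$ to group $j$. Candidates are at least $\sqrt2\,\delta$ apart, so a wrong decision contributes at least $\delta^2/2$ to the squared error. Let $p$ be the error probability averaged over groups. Fano's inequality and concavity of the binary entropy $H_2$ give
\[
\tfrac34\log(2q)\le H_2(p)+p\log(2q).
\]
As $H_2(1/8)<0.38<\frac58\log2$, this forces $p>1/8$. The Bayes risk is therefore at least $J\delta^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(i) The upper bound follows from Theorem \ref{thm:VI} when $n\sigma_k\le R$. Otherwise it follows from Theorem \ref{thm:mirror} and the bound $4NVR^2$ on the squared diameter of $\Theta_K$.

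For the lower bound, write $\sigma=\underline\sigma_k$. For $x\ge1$ we have $2\lfloor x\rfloor\ge\max\{2,x\}$, so $\log(2\lfloor x\rfloor)\ge\frac13\log(ex)$. Apply Lemma \ref{lem:fano} with $z^\circ=0$ and $\delta^2=\frac13\sigma^2\log(en/s)\wedge(R_0/s)^2$. It gives
\[
\calM_k\ge\frac{NV}{16}\,\varphi(s),\qquad\varphi(s)=\tfrac13s\sigma^2\log(en/s)\wedge\frac{R_0^2}s .
\]
We choose $s$ with $\varphi(s)\ge\rate(\sigma,R_0)/6$. If $n\sigma\le R_0$, then $\varphi(n)=n\sigma^2/3$. Otherwise put $\ell=\log(en\sigma/R_0)$ and $s_0=R_0/(\sigma\sqrt\ell)\le n$.
\begin{itemize}
\item If $s_0\ge1$, take $s=\lfloor s_0\rfloor\ge s_0/2$. Then $\log(en/s)\ge\ell$, and $\varphi(s)\ge R_0\sigma\sqrt\ell/6$.
\item If $s_0<1$, take $s=1$. We have $\sigma^2\log(en)\ge R_0^2$. This is clear for $\sigma\ge R_0$, and follows from $\ell\le\log(en)$ and $s_0<1$ for $\sigma<R_0$. Hence $\varphi(1)\ge R_0^2/3$.
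\end{itemize}

(ii) For every true kernel in $\Theta_K$, Lemma \ref{lem:moment}(iii) gives Assumption \ref{as:moment}, and $\|A_t\|\le nhL=a<1$. So (R2) holds with $\Gamma=2$. Theorem \ref{thm:VI} and the squared diameter $dL^2$ give the upper bound. For the lower bound, apply Lemma \ref{lem:fano} with $s=n$, all entries of $z^\circ$ equal to $L/2$, and $\delta=(\underline\sigma_k\wedge L)/2$.
\end{proof}

\subsection{Coarse grids}

\begin{proof}[Proof of Proposition \ref{prop:coarse}]
We construct a kernel $z^\circ$ under which one linear function of $y_1,\dots,y_{N'}$ is nearly zero. Let $\varepsilon=e^{-10}$, and let $q$ be a large integer.

\emph{Gates.} A \emph{bundle} is a set of bins, and its \emph{level} is the fraction of them that contain an event. It encodes $1$ if its level is at least $1-2\varepsilon$, and encodes $0$ if its level is at most $0.01$. A single bin encodes its own value. Given two earlier bundles, possibly equal, with levels $f_1$ and $f_2$, a \emph{gate} is a bundle of $q$ new consecutive bins, each with
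\[
h\Lambda=h\mu-20f_1-20f_2=\varepsilon+20(1-f_1)+20(1-f_2).
\]
This is affine in the history, and lies in $[hb,h\mu]$ for every history.

If both inputs encode $1$, each bin of the gate is occupied with probability at most $81\varepsilon$. If an input encodes $0$, then $h\Lambda\ge10$, and each bin is empty with probability at most $\varepsilon$. The bins of the gate are independent given the history before it, and $82\varepsilon<0.01$. By Hoeffding's inequality, whenever the inputs encode bits, the gate encodes their NAND except with conditional probability at most $e^{-2q\varepsilon^2}$.

\emph{Feedback.} We build gates $O_j^+$ and $O_j^-$ for $j=1,\dots,q$. Write $f_j^\pm$ for their levels, and put
\[
S_0=0,\qquad S_j=\tfrac32S_{j-1}+f_j^+-f_j^- .
\]
The gate $O_j^+$ is the output of a NAND circuit that computes $\mathbf 1\{S_{j-1}<0\}$ from the individual bins of $O_1^\pm,\dots,O_{j-1}^\pm$. The gate $O_j^-$ negates $O_j^+$. Constants are obtained from bin $1$, which receives no influence, since $\mathrm{NAND}(y_1,\mathrm{NAND}(y_1,y_1))=1$.

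The number $q2^jS_{j-1}$ is a linear combination of at most $2q^2$ bits, with integer coefficients of $O(q)$ binary digits. Binary addition finds its sign with $O(q^3)$ gates. The whole construction thus uses $O(q^4)$ gates and $O(q^5)$ bins. It fits in bins $1,\dots,N'$ when $q=\lfloor c_1(N')^{1/5}\rfloor$, for an absolute constant $c_1>0$. All its lags are then less than $N'$. Setting all other entries to zero defines $z^\circ\in\Theta_K$.

With probability at least $1-N'e^{-2q\varepsilon^2}$, all gates work. On this event $|S_j|\le1$ for every $j$. Indeed, if $S_{j-1}\in[0,1]$, then $f_j^+-f_j^-\in[-1,-0.98]$, so $S_j\in[-1,0.52]$. The case $S_{j-1}\in[-1,0)$ is symmetric.

\emph{Two close laws.} Let $v\in\R^{N'}$ equal $\pm(2/3)^j/q$ on $O_j^\pm$ and zero elsewhere, and let $\xi=\xi_{N'+1}$. Then $\langle v,\xi\rangle=(2/3)^qS_q$. Also $|\langle v,\xi\rangle|\le2$ for every history, and $\|v\|^2\ge8/(9q)$.

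Obtain $z$ from $z^\circ$ by setting the block with target time $N'+1$ equal to $v/(2h)$. The corresponding $h\Lambda$ lies in $[h\mu-1,h\mu+1]$, so $z\in\Theta_K$. The law of $\xi$ is the same under both kernels. By \eqref{eq:KL},
\[
\KL(\PP_z\|\PP_{z^\circ})\le\E_z\langle v,\xi\rangle^2\le(2/3)^{2q}+4N'e^{-2q\varepsilon^2}\le\tfrac12\exp\big(-c(N')^{1/5}\big)
\]
for an absolute constant $c>0$ and all large $N'$. If $k\le\exp(c(N')^{1/5})$, Pinsker's inequality bounds the total variation distance between the laws of $k$ trajectories by $1/2$. Every test between the two kernels then errs with probability at least $1/4$ under one of them. Applying this to the test that selects the kernel nearer to $\hat z$ gives
\[
\calM_k(\Theta_K)\ge\frac{\|z-z^\circ\|^2}{16}=\frac{\|v\|^2}{64h^2}\ge\frac1{72h^2q}\ge\frac1{72h^2N'} .\qedhere
\]
\end{proof}

\end{document}
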